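# Radon–Hurwitz Limits on Gramian Coercivity for Underactuated Control-Affine Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gramian synthesis of minimum-energy controls requires an invertible endpoint Gramian. Tamekue, Yu and Ching gave a bracket condition that makes this Gramian coercive on every ball of controls, for planar systems with one input, and left higher dimensions open. In this article, we determine how far that conclusion extends to systems with $d$ states and $k$ inputs if it must survive time-dependent perturbations that are small in the Whitney $C^1$ topology. On a fixed horizon, such systems exist if and only if $d-k\le\mu(k)$, where $\mu(k)\le4\log_2(k+2)+3$. We compute $\mu(k)$ exactly for a set of $k$ of density $13/16$, and to within $5$ for a set of density one. In particular, $\mu(1)=1$. Above the threshold, arbitrarily small perturbations of any system have controls that are singular on the whole horizon. If coercivity is required on every subinterval, the exact condition is $d-k<\rho(k+1)$, where $\rho$ is the Radon–Hurwitz function.

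## I. Introduction

For a linear system, one Gramian decides controllability and produces the minimum-energy control. For a control-affine system
$$\dot x(t)=N_t(x(t))+B_t(x(t))u(t),\qquad x(t_0)=x^0,\tag{$\Sigma$}$$
with $t\in[t_0,T]$, $x(t)\in\mathbb R^d$ and $u(t)\in\mathbb R^k$, the Gramian depends on the control. The fixed-point syntheses of [1]–[3] therefore work on classes of controls where it is coercive. By [1, Proposition V.1], a first-order bracket condition makes every $L^\infty$ ball such a class when $d=2$, $k=1$ and $B$ is state-independent. The conclusion of [1] asks for an extension of the coercivity framework to high-dimensional underactuated systems.

The obstruction is the presence of singular controls. Without drift, the classical way to exclude nontrivial ones is to assume that the distribution is *fat*, or strongly bracket generating. This assumption also supports continuation methods for motion planning [4]. Rayner observed that fatness is restricted by the number of vector fields on spheres [5], [6]. His observation limits one sufficient condition, and does not show that singular controls exist when the condition fails. Chitour, Jean and Trélat [7] describe the singular trajectories of generic control-affine systems through the Goh matrix and its Pfaffian. Their formulas produce short singular arcs, which need not last for a prescribed horizon.

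Accordingly, we ask in which dimensions any criterion that is stable under $C^1$-small modeling errors can give the conclusion of [1, Proposition V.1]. The contributions are:

1. an exact reduction of the fixed-horizon question to a problem on paths of skew-symmetric matrices;
2. a logarithmic upper bound on $d-k$;
3. examples that attain the upper bound, exactly or to within $5$, for almost all $k$;
4. the exact threshold when coercivity is required on all subintervals.

The last result combines Rayner's argument with the formulas of [7]. The fixed-horizon results need different tools and have a different answer: the examples have twice as many unactuated states as fatness allows, or more.

Section II gives the standing assumptions. Section III relates the Gramian to Lie brackets. Section IV contains the main results, Section V the examples, and Section VI the conclusions. The longer proofs are in the Appendix.

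## II. General assumptions and coercivity

**Assumption II.1.** We fix $I=[t_0,T]$ and $1\le k<d$. A *system* is a pair $(N,B)$, smooth on $I\times\mathbb R^d$, such that $B$ and the first two $x$-derivatives of $N$ and $B$ are bounded.

These are the smooth systems covered by the assumptions of [1]. We use the Whitney $C^r$ topologies in $(t,x)$. A basic $C^1$ neighborhood consists of the perturbations $h$ with $|h|+|D_{t,x}h|<\varepsilon(t,x)$, where $\varepsilon$ is positive and continuous.

**Notation.** Set $m:=d-k$. The real skew-symmetric $n\times n$ matrices form $\mathfrak{so}(n)$. We write $\sigma_2$ for the second smallest singular value, counted with multiplicity. If $n$ is an odd multiple of $2^{4a+b}$, with $0\le b\le3$, then $\rho(n):=8a+2^b$.

Let $x_u$ solve $(\Sigma)$, let $A_u:=D_x(N+Bu)$, and let $R_u$ be the state-transition matrix of $A_u$ along $x_u$. The endpoint Gramian is
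$$\mathcal M_T(u)=\int_{t_0}^T R_u(T,t)B_t(x_u)B_t(x_u)^\top R_u(T,t)^\top dt .$$
A control $u\in L^\infty$ is *singular* if $\mathcal M_T(u)$ is not invertible. The mixed Gramian of [1] then fails to be invertible too, so the synthesis map of [1] is undefined at $u$.

**Definition 1.** A system is *coercive at $x^0$* if
$$\inf_{\|u\|_\infty\le U}\lambda_{\min}(\mathcal M_T(u))>0\qquad\text{for every }U>0 .$$
It is *totally coercive* if this holds for every initial state and every subinterval in place of $I$. A property holds *robustly* if it holds throughout a Whitney $C^1$ neighborhood of the system.

We use three published facts.

**(F1)** [8, Theorem 1] Consider a smooth control-affine system on an open set, with fixed initial state. Suppose that $u_\ell\to u$ weakly-$*$ in $L^\infty$ and that $x_u$ exists on $I$. Then $x_{u_\ell}$ exists on $I$ for large $\ell$ and converges uniformly to $x_u$.

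**(F2)** [9, Chapter I] There are $\rho(n)-1$ anticommuting orthogonal matrices $J_l\in\mathfrak{so}(n)$. Their nonzero linear combinations are invertible. If $\nu\ge2$ is a power of two, any family of $\rho(\nu)-1$ such matrices splits the space orthogonally into invariant subspaces of dimension $\nu$.

**(F3)** [10] The sphere $S^{n-1}$ has at most $\rho(n)-1$ pointwise independent tangent vector fields. Let $\mathcal L$ be the tautological line bundle on $\mathbb{RP}^m$. Then $\widetilde{KO}(\mathbb{RP}^m)$ is a cyclic $2$-group generated by $\lambda=\mathcal L-1$, and $j\lambda=0$ if and only if $m<\rho(j)$.

## III. Singular controls and bracket matrices

Put $g_0=N$ and $X_0=\partial_t+g_0$. Let $X_j=g_j$, $1\le j\le k$, be the columns of $B$. The *bracket matrix* is
$$\Omega(t,x,q):=\big(\langle q,[X_i,X_j](t,x)\rangle\big)_{0\le i,j\le k},\qquad [X_i,X_j]=X_ig_j-X_jg_i .$$
Write $w=(1,u)$, and let $(\Omega w)'$ denote the last $k$ entries of $\Omega w$. For any absolutely continuous $q$, differentiation along $x_u$ gives
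$$\frac d{dt}(B^\top q)=B^\top r-(\Omega w)',\qquad r:=\dot q+A_u^\top q .\tag{1}$$

**Lemma III.1.** *A control is singular if and only if there is $q\neq0$ with $r=0$ and $B^\top q=0$ on $I$. In that case, $\Omega w=0$ a.e. A system is coercive at $x^0$ if and only if it has no singular control from $x^0$.*

*Proof.* For the first claim, take $q(t)=R_u(T,t)^\top z$ with $z\in\ker\mathcal M_T(u)$. Then (1) gives $(\Omega w)'=0$, and $w^\top\Omega w=0$ gives the remaining entry.

Apply (F1) to the system augmented by its state-transition matrix. This shows that $\mathcal M_T$ is weakly-$*$ continuous on each ball. Balls are weakly-$*$ compact, which proves the last claim. ∎

**Proposition III.2.** *If $\Omega(t,x,q)$ is invertible whenever $q\ne0$ and $B_t(x)^\top q=0$, the system is robustly totally coercive.*

*Proof.* Apply Lemma III.1 on each subinterval. The hypothesis is an open condition on $1$-jets, because $q$ can be restricted to the unit sphere. ∎

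This hypothesis is fatness in space-time. In the setting of [1, Proposition V.1], it reads $\det(B_t,DN_tB_t-\dot B_t)\neq0$.

The next lemma changes the linearization along a trajectory without moving the trajectory, in the spirit of Franks' lemma [11]. The factor $|w|$ in the denominator makes large controls cheap to correct.

**Lemma III.3.** *Let $u$ and $q$ be smooth, with $q$ nowhere zero and $B^\top q=0$ along $x_u$. Set*
$$\delta:=\max_I\frac{|r|+|\langle r,\dot x_u\rangle|}{|q|\,|w|}.$$
*For every $\delta'>\delta$, there are smooth perturbations $h_j$ of $g_j$, $0\le j\le k$, with $\|h_j\|_{C^1}\le3\delta'$, that make $u$ singular. They vanish on the graph of $x_u$, and can be supported in any neighborhood of it.*

*Proof.* The graph $\gamma(t)=(t,x_u(t))$ is an embedded arc in $\mathbb R^{1+d}$. The vector $L=(-\langle r,\dot x_u\rangle,r)$ is orthogonal to $\dot\gamma$. Extend the data smoothly a little beyond $I$.

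For $\zeta$ near the arc, let $\gamma(\pi(\zeta))$ be the nearest point, and put $e(\zeta)=\zeta-\gamma(\pi(\zeta))$. Take a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ near $0$, is supported in $[0,1)$, and has $|\chi'|\le2$. Define
$$h_j=-\chi(|e|/\tau)\,\Big(\frac{w_j\,q}{|w|^2|q|^2}\circ\pi\Big)\,\langle L\circ\pi,e\rangle .$$
On the arc, $De$ is the orthogonal projection onto $\dot\gamma^\perp$. Hence $|h_j|=O(\tau)$ and $|Dh_j|\le3\delta+o(1)$ as $\tau\to0$.

On the arc we also have $h_j=0$ and $Dh_j=-w_jqL^\top/(|w|^2|q|^2)$. The trajectory is therefore unchanged, while $A_u$ becomes $A_u-qr^\top/|q|^2$. The new residual is $r-r=0$. ∎

## IV. Main results: dimension thresholds

**Definition 2.** A continuous path of linear maps $K_t:\mathbb R^m\to\mathfrak{so}(k+1)$, $t\in I$, is *blocking* if there is $\eta>0$ such that every continuous $p:I\to S^{m-1}$ satisfies
$$\sigma_2\big(K_t(p(t))\big)\ge\eta\quad\text{for some }t\in I .$$
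Let $\mu(k)$ be the supremum of the integers $m$ for which a blocking path exists.

Blocking is preserved by small uniform perturbations and by restriction to a subspace of $\mathbb R^m$. The number $\mu(k)$ does not depend on $I$.

**Lemma IV.1.** *Let $m>\mu(k)$. Consider any system and any smooth control $\bar u$ such that $B$ has rank $k$ along $x_{\bar u}$. For every $\varepsilon>0$, there is a perturbation of $C^1$ norm at most $\varepsilon$, supported within $\varepsilon$ of the graph of $x_{\bar u}$, for which some smooth control $u$ is singular on $I$ and satisfies $\|x_u-x_{\bar u}\|_\infty\le\varepsilon$.*

**Lemma IV.2.** *If $m\le\mu(k)$, some nonempty Whitney $C^1$-open set consists of systems that are coercive at every initial state.*

To estimate $\mu(k)$, define
$$n:=\begin{cases}k+1,&k\text{ odd},\\ k,&k\equiv0\pmod 4,\\ k+2,&k\equiv2\pmod4,\end{cases}$$
and let $\nu$ be the largest power of two dividing $n$. Thus $\rho(n)=\max\{\rho(k),\rho(k+1),\rho(k+2)\}$. This maximum also appears in the theory of spaces of matrices of constant rank [12].

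**Lemma IV.3.** *No path is blocking if $m\ge2\nu-1$ or $m\ge\rho(2n^2)$.*

The three lemmas are proved in Appendices A–C.

**Theorem IV.4 (Main Theorem).** *Fix $I$ and $x^0$. A system that is robustly coercive at $x^0$ exists if and only if $d-k\le\mu(k)$. Moreover,*
$$\rho(n)-1\le\mu(k)\le\min\{2\nu-2,\ 2\rho(n)+3,\ 4\log_2\nu+3\}.\tag{2}$$
*If some power of two $M<n$ satisfies $\rho(M)\ge2\rho(n)-1$, and in particular if $n>2\nu^2$, then*
$$\mu(k)\ge2\rho(n)-2.\tag{3}$$
*Finally, $\mu(1)=1$, $\mu(2)=3$, and*
$$\mu(k)=\begin{cases}2,&k\equiv1\pmod4,\quad k\ge5,\\ 6,&k\equiv2,3,4\pmod 8,\quad k\ge10,\\ 14,&k\equiv6,7,8\pmod{16},\quad k\ge134.\end{cases}\tag{4}$$

**Remark IV.5.** The integers in (4) have density $13/16$. Those with $n>2\nu^2$ have density one, and for them (2) and (3) determine $\mu(k)$ to within $5$.

*Proof of Theorem IV.4.* Sufficiency is Lemma IV.2. For necessity, let $m>\mu(k)$ and take $\bar u=0$. Its trajectory does not depend on $B$. The $d\times k$ matrices of rank less than $k$ have codimension $m+1\ge2$. So an arbitrarily small, compactly supported perturbation gives $B$ rank $k$ along this trajectory. Lemma IV.1 then puts a non-coercive system in every neighborhood of the given one.

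Checking the four residues of $\log_2\nu$ modulo $4$ gives
$$2\rho(n)\le\rho(2\nu^2)=\rho(2n^2)\le\min\{2\rho(n)+4,\ 4\log_2\nu+4\}.$$
The upper bounds now follow from Lemma IV.3. The first inequality also shows that $M=2\nu^2$ is admissible when $n>2\nu^2$. The lower bounds in (2) and (3) are proved in Section V-A.

For $\nu=2,4,8$ we have $\rho(n)=\nu$, and we may take $M=4,8,128$, respectively. This gives (4).

Finally, suppose that $m>\dim\mathfrak{so}(k+1)$. Non-surjective linear maps then have codimension at least two, so any path can be approximated by a path of surjections. The kernels of these form a nonzero vector bundle over $I$, which has a unit section. Hence no path is blocking, and $\mu(k)\le k(k+1)/2$. Together with (2), this gives $\mu(1)=1$ and $\mu(2)=3$. ∎

The hypothesis of [1, Proposition V.1] passes to subintervals, so it yields total coercivity. For that stronger property, Proposition III.2 already covers all possible dimensions.

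**Theorem IV.6.** *If $d-k<\rho(k+1)$, some autonomous system is robustly totally coercive.*

*If $d-k\ge\rho(k+1)$, fix $x^0$ and $2\le r\le\infty$. Then every system in a Whitney $C^r$-open and dense set has a smooth singular control from $x^0$ on some interval $[t_0,t_0+\tau]$. The same holds within the class of autonomous systems.*

The proof is in Appendix D.

## V. Examples

### A. Construction of blocking paths

It suffices to construct a path $F_t:\mathbb R^m\to\mathfrak{so}(n)$ that satisfies Definition 2 with $\sigma_{\min}$ in place of $\sigma_2$. Indeed, define $K$ as follows.

- If $n=k+1$, take $K=F$.
- If $n=k$, take $K=F\oplus0$.
- If $n=k+2$, delete the last row and column of $F$.

In each case $\sigma_2(K)\ge\sigma_{\min}(F)$. In the last case, this holds because $|Kv|=|F(v,0)|$ on the subspace where the last entry of $F(v,0)$ vanishes, and that subspace has dimension at least $k$.

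*1) Constant paths.* For $m=\rho(n)-1$, take $F(p)=\sum_lp_lJ_l$ from (F2). This proves the lower bound in (2).

*2) Doubling the dimension.* Here $F_t(p)$ will be singular for some unit $p$ at every time, but no continuous $p(t)$ will be able to follow these directions.

Assume the hypothesis of (3), and put $e=\rho(n)-1$. The hypothesis forces $M>\nu$, so $n$ is not a power of two. Take $M$ to be the largest power of two below $n$. Then $L=n-M$ is a multiple of $\nu$, and $0<L<M$.

Write $p=(p',p'')\in\mathbb R^e\times\mathbb R^e$, and use (F2) to define
$$H(p',p'')=\sum_{l=1}^e(p'_lJ_l+p''_lJ_{e+l})\in\mathfrak{so}(M).$$
By (F2), in a suitable orthonormal basis $H(p',0)=C_1(p')\oplus C_2(p')$, with blocks of sizes $L$ and $M-L$. Exchanging the two summands gives a conjugate $\tilde H$ with $\tilde H(p',0)=C_2(p')\oplus C_1(p')$.

Concatenate the following three paths in $\mathfrak{so}(n)$, with $s$ running from $0$ to $1$ in each:
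$$\begin{aligned}
&C_1(p')\oplus\tilde H\big(p'',(1-s)p'\big),\\
&C_1(p')\oplus C_2\big((1-s)p''+sp'\big)\oplus C_1(p''),\\
&H(p',sp'')\oplus C_1(p'').
\end{aligned}$$
Let $t_*$ be the midpoint of the second path. Put
$$E_s=\{p\in S^{2e-1}:(1-s)p''+sp'=0\}.$$
These sets are pairwise disjoint. The unit vectors $p$ at which $F_t(p)$ is singular lie:

- in $E_1$ when $t=t_0$;
- in the disjoint compact sets $E_1$ and $\bigcup_{s\le1/2}E_s$ when $t\le t_*$;
- in the disjoint compact sets $E_0$ and $\bigcup_{s\ge1/2}E_s$ when $t\ge t_*$;
- in $E_0$ when $t=T$.

Choose $\varepsilon>0$ so that the sets in each disjoint pair are more than $3\varepsilon$ apart. By compactness, for small $\eta$, the inequality $\sigma_{\min}(F_t(p))<\eta$ puts $p$ within $\varepsilon$ of the listed sets.

Suppose that a continuous $p(t)$ satisfies this inequality throughout $I$. Following it forward from $t_0$ puts $p(t_*)$ within $\varepsilon$ of $E_1$. Following it backward from $T$ puts $p(t_*)$ within $\varepsilon$ of $E_0$. This is impossible, and (3) follows. ∎

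### B. Sample dimensions

The table gives the largest state dimension in which each property can hold robustly. An entry equal to $k$ means that no underactuated system qualifies.

| Inputs $k$ | 1 | 2 | 5 | 10 | 11 | 135 | 1001 |
|---|---|---|---|---|---|---|---|
| Total coercivity | 2 | 2 | 6 | 10 | 14 | 142 | 1002 |
| Coercivity on a fixed horizon | 2 | 5 | 7 | 16 | 17 | 149 | 1003 |

### C. The role of the topology

The Gramian and the criterion of [1] involve only first derivatives, which motivates the $C^1$ topology. For $k=1$, Theorem IV.4 fails in the $C^2$ topology. Consider
$$\dot y=v,\qquad\dot z=y\,(1,t,\dots,t^{m-1}),\qquad |y|<1,$$
transported to $\mathbb R^d$ as in Appendix B. Its linearization is a fixed controllable linear time-varying system.

After a uniformly $C^2$-small perturbation, divide the input field by its $y$-component, and straighten it by its flow from $\{y=0\}$. This change of variables is $C^2$-close to the identity. The input field becomes constant, and the drift stays $C^1$-close to the original one. Every linearization is then uniformly close to the controllable one, whatever the control. So there is no singular control, for any $m$.

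## VI. Conclusions

Coercivity on all balls of controls can be $C^1$-robust only if all but $O(\log d)$ states are actuated, and the exact allowance depends on the arithmetic of $k$. For one input, no $C^1$-open criterion extends [1, Proposition V.1] even to $d=3$.

Theorem IV.4 uses time-dependent perturbations whose second derivatives may be large. Its singular controls may also be large, and we do not claim that they minimize energy. Coercivity on one prescribed ball therefore remains possible in high dimension. The exact value of $\mu(k)$ is not determined here for all $k$.

## Appendix: Additional proofs

### A. Proof of Lemma IV.1

Write $\bar x=x_{\bar u}$. Fix a compact neighborhood of its graph on which $B$ has rank $k$. Constants $C$ depend only on the system and this neighborhood. Let $\eta>0$.

Choose smooth isometries $E(t):\mathbb R^m\to\ker B_t(\bar x(t))^\top$. The path $p\mapsto\Omega(t,\bar x(t),E(t)p)$ is not blocking. After smoothing, we obtain a unit vector $\bar q(t)\in\ker B_t(\bar x(t))^\top$ such that
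$$\sigma_2(\bar\Omega(t))<\eta\ \text{ on } I,\qquad\bar\Omega(t):=\Omega(t,\bar x(t),\bar q(t)).$$

*Step 1: an auxiliary system.* Let $\Pi$ be the orthogonal projection onto $\ker B^\top$. With an extra control $f\in\mathbb R^d$, consider
$$\dot x=N+Bu,\qquad\dot q=-A_u^\top q+r,\qquad r=B(B^\top B)^{-1}(\Omega w)'+\Pi f.\tag{5}$$
This system is affine in $(u,f)$, and it conserves $B^\top q$ by (1). Also by (1), $(\bar x,\bar q)$ solves it with the controls $\bar u$ and $\bar f=\dot{\bar q}+A_{\bar u}^\top\bar q$.

Skew-symmetry gives $\langle r,Bu\rangle=\langle(\Omega w)',u\rangle=-(\Omega w)_0$. Therefore
$$|r|+|\langle r,\dot x\rangle|\le C(|\Omega w|+|f|).\tag{6}$$

*Step 2: approximate kernels.* Divide $I$ into finitely many consecutive closed intervals $I_i$, each with a two-dimensional subspace $P_i\subset\mathbb R^{k+1}$ such that
$$|\bar\Omega(t)w|<\eta|w|\qquad\text{for }0\ne w\in P_i\text{ and }t\text{ in a neighborhood of }I_i.$$
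This condition is open in $P_i$, so we may assume that $P_i\not\subset\{w_0=0\}$. Then $P_i$ is spanned by vectors $(1,v_i)$ and $(0,\kappa_i)$ with $|\kappa_i|=1$. Choose the signs so that $\langle\kappa_i,\kappa_{i+1}\rangle\ge0$.

For large $U$, we claim that
$$|\bar\Omega(t)(1,u)|\le2\eta|(1,u)|\tag{7}$$
for $t$ near $I_i$ and $u$ on the polygonal path
$$\bar u(t)+U\kappa_i\ \to\ v_i+U\kappa_i\ \to\ v_i-U\kappa_i\ \to\ \bar u(t)-U\kappa_i .\tag{8}$$
We claim the same for $t$ near $I_i\cap I_{i+1}$ and $u$ on the segment
$$\bar u(t)+U\kappa_i\ \to\ \bar u(t)+U\kappa_{i+1}.\tag{9}$$

On the middle segment of (8), we have $(1,u)\in P_i$. On every other segment, $(1,u)=U(0,\kappa)+O(1)$, with $|\bar\Omega(0,\kappa)|\le\eta$ and $|\kappa|\ge1/\sqrt2$. This proves the claim. Fix such a $U$, also satisfying $U\ge2\|\bar u\|_\infty$ and $\eta U\ge4\|\bar f\|_\infty$.

*Step 3: oscillation.* Split each $I_i$ into $2\ell+1$ equal pieces. Use the values $\bar u\pm U\kappa_i$ alternately, beginning and ending with the plus sign. Replace each jump by a smooth passage along (8), its reverse, or (9), pausing at the vertices. Let these passages take total time at most $1/\ell$.

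For large $\ell$, this gives smooth, uniformly bounded controls $u_\ell$ that satisfy (7) and converge weakly-$*$ to $\bar u$.

Take a smooth $\theta$ with values in $[0,1]$, equal to $0$ on $[0,1/4]$ and to $1$ on $[1/2,\infty)$. Put $f_\ell=\theta(|u_\ell|/U)\bar f$. Then $|f_\ell|\le\eta|w_\ell|$. Also $f_\ell=\bar f$ outside the passages, so $f_\ell\to\bar f$ weakly-$*$.

*Step 4: correction.* Let $(x_\ell,q_\ell)$ solve (5) from $(x^0,\bar q(t_0))$ with these controls. By (F1), it converges uniformly to $(\bar x,\bar q)$. For large $\ell$, we thus have
$$B^\top q_\ell=0,\qquad|q_\ell|\ge\tfrac12,\qquad|\Omega(t,x_\ell,q_\ell)w_\ell|\le3\eta|w_\ell| .$$
By (6), Lemma III.3 applies with $\delta\le C\eta$. Choose $\eta$ small, and then $\ell$ large. ∎

### B. Proof of Lemma IV.2

Let $K$ be blocking, and write $K_t(p)_{ij}=\langle p,K_{ij}(t)\rangle$. After a small perturbation, $K$ is polynomial in $t$, and the $m$ components of $K_{10}$ are linearly independent. Consequently,
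$$\text{for }p\neq0,\text{ the vector }K_t(p)e_0\text{ vanishes on no interval of times.}\tag{10}$$
Let $\eta$ be the constant in Definition 2 for this path.

*Step 1: the system.* On $(y,z)\in(-\beta,\beta)^k\times\mathbb R^m$, consider the Heisenberg-type system
$$\dot y=v,\qquad\dot z=\sum_{i=1}^ky_i\Big(K_{i0}(t)+\frac12\sum_{j=1}^kK_{ij}(t)v_j\Big).\tag{11}$$
The substitution $y_i=\beta\tanh\xi_i$, $v_i=\beta\,\mathrm{sech}^2(\xi_i)u_i$ turns it into a system on $\mathbb R^d$ that satisfies Assumption II.1.

This substitution preserves singular trajectories. Indeed, $q$ transforms as a covector, and rescaling the input fields does not affect the adjoint equation when $B^\top q=0$. Moreover, a small enough Whitney neighborhood on $\mathbb R^d$ corresponds to perturbations of (11) of $C^1$ norm at most $\beta$.

By Lemma III.1, it suffices to show that, for small $\beta$, no such perturbation has a singular trajectory on $I$. Suppose that one does, along a sequence $\beta\to0$.

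*Step 2: estimates.* Write the covector as $q=(q_y,p)$, and put $w=(1,v)$. From $B^\top q=0$ we get $|q_y|\le C\beta|p|$, so $p$ never vanishes.

The brackets of (11) point in the $z$-directions. For $i,j\ge1$, they are $[X_i,X_j]=K_{ij}$ and $[X_j,X_0]=K_{j0}-\frac12\sum_iy_i\dot K_{ij}$. Also, (11) does not depend on $z$. Along the perturbed trajectories, therefore,
$$\Omega=K_t(p)+O(\beta|p|),\qquad|\dot p|\le C\beta|w||p|,\qquad\tfrac d{dt}(t,y)=w+O(\beta|w|).\tag{12}$$

Since $K$ is blocking, there is a time $t_\beta$ with $\sigma_2(K_{t_\beta}(p(t_\beta)))\ge\eta$, where we normalize $|p(t_\beta)|=1$. Along a subsequence, $(t_\beta,p(t_\beta))\to(t_*,p_*)$. Fix $0<s_0<T-t_0$ such that $\sigma_2(K_t(p_*))\ge\eta/2$ for $|t-t_*|\le2s_0$.

Choose a time interval containing $t_\beta$ on which $\int|w|\,dt=s_0$. This is possible because $|w|\ge1$, and the interval has length at most $s_0$. By (12) and Grönwall's lemma, $p\to p_*$ uniformly on these intervals. So $\dim\ker\Omega\le1$ there for small $\beta$.

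*Step 3: the control cannot reverse direction.* For each $\beta$, the control is bounded and $\Omega w=0$ a.e. By continuity, $\ker\Omega(t)$ contains a vector with zeroth entry $1$ at every time. On the chosen interval the kernel is a line, so this vector is unique and continuous in $t$. Thus $w$ is continuous there, after modification on a null set.

Use $s=\int|w|\,dt\in[0,s_0]$ as the parameter. Along a subsequence, the curves $(t,y)$ converge uniformly to a curve $(t(s),0)$, and $\Omega$ converges uniformly to $K_{t(s)}(p_*)$. The kernel of this limit is a line, spanned by a continuous unit vector $\kappa(s)$.

The continuous vectors $w/|w|$ approach $\{\pm\kappa(s)\}$ uniformly. Along a further subsequence, they converge to $\pm\kappa$ with one fixed sign. By (12), $\frac d{ds}(t(s),0)=\pm\kappa(s)$. Hence $\kappa=\pm e_0$, and $t(s)$ covers an interval of length $s_0$ on which $K_t(p_*)e_0=0$. This contradicts (10). ∎

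### C. Proof of Lemma IV.3

For a linear map $K:\mathbb R^m\to\mathfrak{so}(k+1)$, define
$$Z=\{[p]:\dim\ker K(p)\ge2\}\subset\mathbb{RP}^{m-1}.$$
We regard $\mathbb{RP}^{m-1}$ as the hyperplane $s=0$ in $\mathbb{RP}^m=\{[s:p]\}$.

*Step 1: $n\mathcal L$ is stably trivial on $\mathbb{RP}^m\setminus Z$.* Represent points by $(s,p)\in S^m$. If $k$ is odd, the matrix $s\,\mathrm{Id}+K(p)$ is odd in $(s,p)$ and invertible off $Z$. It therefore trivializes $(k+1)\mathcal L$ there.

If $k$ is even, let $\kappa(p)$ be the vector of signed Pfaffians of the principal $k\times k$ submatrices of $K(p)$. It is homogeneous of degree $k/2$, and it spans $\ker K(p)$ when that kernel is a line. Hence
$$\begin{pmatrix}s\,\mathrm{Id}+K(p)&\kappa(p)\\-\kappa(p)^\top&s\end{pmatrix}$$
is invertible off $Z$. If $k\equiv2\pmod4$, all its entries are odd, and it trivializes $(k+2)\mathcal L$. If $k\equiv0\pmod4$, then $\kappa$ is even, and the matrix gives an isomorphism $\mathbb R^{k+1}\oplus\mathcal L\cong(k+1)\mathcal L\oplus\mathbb R$. So $k\mathcal L$ is stably trivial.

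*Step 2: large sets.* We define a class of *large* open subsets of $\mathbb{RP}^{m-1}$, independent of $K$, with two properties:

- **(a)** every open neighborhood of $Z$ has a large component;
- **(b)** any two large sets intersect.

For open $W\subset\mathbb{RP}^{m-1}$, put $\hat W=\{[s:p]:p\ne0,\ [p]\in W\}$. This set is open in $\mathbb{RP}^m$ and deformation retracts onto $W$. Given a neighborhood of $Z$, let $W_1,\dots,W_l$ be its components that meet $Z$. There are finitely many, because $Z$ is compact.

*Case $m\ge\rho(2n^2)$.* Call $W$ large if $n\lambda$ lies in the image of the compactly supported group $KO_c(\hat W)$ in $\widetilde{KO}(\mathbb{RP}^m)$.

Since $\lambda^2=-2\lambda$, (F3) gives $(n\lambda)^2=-2n^2\lambda\neq0$. Classes supported in disjoint open sets have product zero, which proves (b).

By Step 1, $n\lambda$ vanishes on the complement of $\bigsqcup_i\hat W_i$. By exactness, it lies in the sum of the images of the groups $KO_c(\hat W_i)$. The subgroups of a cyclic $2$-group are totally ordered by inclusion, so one of these images contains $n\lambda$. This proves (a).

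*Case $m\ge2\nu-1$.* Use coefficients modulo $2$. Call $W$ large if it contains a cycle representing the generator of $H_{m-\nu}(\mathbb{RP}^{m-1})$. Since $2(m-\nu)\ge m-1$, this generator has nonzero self-intersection, which proves (b).

Let $\omega$ generate $H^1(\mathbb{RP}^m)$. The $\nu$th Stiefel–Whitney class of $n\mathcal L$ is $\binom n\nu\omega^\nu=\omega^\nu\ne0$. By Step 1 and exactness, it comes from $\bigoplus_iH_c^\nu(\hat W_i)$. As $H^\nu(\mathbb{RP}^m)=\mathbb Z/2$, it comes from a single summand.

By Poincaré duality, the corresponding $\hat W_i$ carries the generator of $H_{m-\nu}(\mathbb{RP}^m)$. Retracting onto $W_i$ proves (a).

*Step 3: selection.* Let $K_t$ be any path, and let $\eta>0$. Choose $t_0<t_1<\dots<t_J=T$ so that $\|K_t(p)-K_{t_j}(p)\|<\eta/2$ for $t\in[t_j,t_{j+1}]$ and $|p|=1$.

By (a), the set $\{[p]:|p|=1,\ \sigma_2(K_{t_j}(p))<\eta/2\}$ has a large component $V_j$. By (b), consecutive sets $V_j$ intersect. They are path connected, so some continuous path stays in $V_j$ during $[t_j,t_{j+1}]$ for every $j$. Its lift to $S^{m-1}$ satisfies $\sigma_2(K_t(p(t)))<\eta$ on $I$. Thus $K$ is not blocking. ∎

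### D. Proof of Theorem IV.6

Suppose that $m<\rho(k+1)$. Use (11) with the constant map $K(p)=\sum_lp_lJ_l\in\mathfrak{so}(k+1)$. After the substitution of Appendix B, its bracket matrix on $\ker B^\top$ is congruent to $K(p)$. So Proposition III.2 applies.

Now suppose that $m\ge\rho(k+1)$. We exhibit an open condition on the $2$-jet at $(t_0,x^0)$ that produces a singular arc. All perturbations below are autonomous, arbitrarily $C^\infty$-small, and cut off near $x^0$.

First perturb so that $g_0,\dots,g_k$ are independent at $(t_0,x^0)$. Choose affine functions $\varphi_i(x)$, vanishing at $x^0$, with $X_j\varphi_i=\delta_{ij}$ at that point. Let $c_{ij}=-c_{ji}\in\mathbb R^d$. Adding $\frac12\sum_i\varphi_ic_{ij}$ to each $g_j$ changes $[X_i,X_j]$ at the point by $c_{ij}$. We can therefore perturb the linear map $q\mapsto\Omega(t_0,x^0,q)$ freely.

*Even $k$.* Require that $B$ have rank $k$, and that $(\Omega_{ij})_{i,j\ge1}$ be invertible for some $q\in\ker B^\top$. This condition is open and dense. The equation $(\Omega w)'=0$ then defines a smooth local feedback $u(t,x,q)$. Solve the state and adjoint equations with this feedback. By (1), $B^\top q$ stays zero.

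*Odd $k$.* Work where the block $\Gamma=(\Omega_{ij})_{1\le i,j\le k-1}$ is invertible; it is empty if $k=1$. There are unique smooth vectors $a,b\in\mathbb R^{k+1}$ with
$$a_0=b_k=1,\qquad a_k=b_0=0,\qquad(\Omega a)_i=(\Omega b)_i=0\quad(1\le i\le k-1).$$
Put $\psi=a^\top\Omega b$. Where $\psi=0$, skew-symmetry gives $\Omega a=\Omega b=0$, and hence $d\psi=a^\top(d\Omega)b$.

For $w\in\mathbb R^{k+1}$, let $H_w$ be the vector field
$$\dot t=w_0,\qquad\dot x=\sum_jw_jg_j,\qquad\dot q=-\sum_jw_j(D_xg_j)^\top q .$$
Require that $B$ have rank $k$, and that there be $q_0,q_1\in\ker B^\top$, with $q_0\neq0$, such that at $(t_0,x^0,q_0)$
$$\det\Gamma\ne0,\qquad\psi=0,\qquad D_q\psi\,q_1\neq0,\qquad H_b\psi\ne0.\tag{13}$$
By the implicit function theorem, this is an open condition on the $2$-jet.

Under (13), the feedback $w=a-(H_a\psi/H_b\psi)\,b$ has $w_0=1$ and keeps $\psi=0$. Thus $\Omega w=0$, and $B^\top q$ stays zero by (1). This gives the singular arc.

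It remains to prove density. By (F3), $\Omega(q_0)$ is singular for some nonzero $q_0\in\ker B^\top$. Otherwise, the maps $v\mapsto\Omega(q)v$ would give $m$ independent vector fields on $S^k$.

Write $\Omega(q_0)=S^\top JS$, with $J\in\mathfrak{so}(k-1)$ invertible and $S$ of size $(k-1)\times(k+1)$. Perturb $S$ so that its columns with indices $1,\dots,k-1$ are independent. This gives the first two conditions in (13).

Since $m\ge2$, we can choose $q_1\in\ker B^\top$ independent of $q_0$. Perturbing $\Omega(q_1)$ while keeping $\Omega(q_0)$ fixed gives the third condition.

Finally, add $\frac\varepsilon2\varphi_k^2q_0$ to $N$. This preserves the $1$-jet at the point. It changes $\Omega_{0j}$ by $-\varepsilon\varphi_k(X_j\varphi_k)\langle q,q_0\rangle+O(\varphi_k^2)$, so it changes $H_b\psi$ at the point by $-\varepsilon|q_0|^2$. This gives the last condition. ∎
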